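\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\,}}{\mbox{\,$\blacksquare$}\par}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Ai}{\mathrm{Ai}}

\title{Optimal Convergence Rate of Status Updating for an Energy Harvesting Sensor with a Noisy Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a sensor that stores unit-rate Poisson energy arrivals in an infinite battery and spends one unit per status update. Updates are delivered independently with probability $p$, and there is no feedback. Feng and Yang showed that best-effort uniform updating attains the optimal long-term average Age of Information (AoI), $\kappa=\frac{2-p}{2p}$. We determine how fast a single policy, used for all horizons $T$, can approach this limit. The expected cumulative AoI of best-effort uniform updating exceeds $\kappa T$ by $\Theta(\sqrt T)$. We prove that the smallest excess of an online policy, in the sense of the limit superior, is $\kappa\alpha(3T)^{1/3}$, where $-\alpha\approx-2.338$ is the first zero of the Airy function. An explicit deterministic policy that does not depend on $p$ attains it, and forecasting the energy $o(t^{2/3})$ ahead at time $t$ does not improve it. Even a sensor that knows all future arrivals cannot improve the exponent. Its smallest excess, with randomization allowed, is $\kappa\beta(3T)^{1/3}$, where $\beta\approx1.255$ is $3\cdot4^{1/3}$ times the variance of Chernoff's distribution.
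\end{abstract}

\section{Introduction}

An energy harvesting (EH) sensor has to turn an irregular supply of energy into regular operation. A battery makes this possible, but energy held in reserve has not yet done any useful work. This tension has been studied both for known arrivals~\cite{YU} and for random arrivals~\cite{SK}.

For monitoring applications, performance is commonly measured by the Age of Information (AoI), the time elapsed since the freshest delivered update was generated~\cite{KYG,survey}. AoI minimization with harvested energy goes back to~\cite{lazy,BCU}. For a perfect channel and an infinite battery, Wu, Yang and Wu~\cite{WYW} proved the optimality of {\it best-effort uniform} (BU) updating, which transmits periodically and skips an epoch when the battery is empty. Threshold policies are optimal for finite batteries~\cite{AYUP}, and the unit battery with erasures is treated in~\cite{AYUP2}.

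Feng and Yang~\cite{FY} considered a channel that delivers each update with probability $p$ and gives no feedback. They proved the lower bound $\kappa=\frac{2-p}{2p}$ on the long-term average AoI of a broad class of online policies, and showed that BU updating attains it. The extended version~\cite{FY2} also solves the case of perfect feedback. These results identify the limit, but not the speed at which it is approached. The simulations in~\cite{FY} show a gradual approach, and the analysis there shows that the battery under BU updating takes infinite expected time to empty. This suggests that BU updating leaves too much energy unused.

In this paper, we find exactly how much the convergence can be improved in the model of~\cite{FY}. As there, a policy is one infinite sequence of updating epochs, which is not tuned to a horizon. We first write the excess of the expected cumulative AoI over $\kappa T$ as a cost of irregular updating plus a cost of unused energy. We then prove lower bounds of order $T^{1/3}$ for online and for offline policies, and construct policies that match them, constants included. Finally, we compute the excess of BU updating, which is of order $\sqrt T$. The gap in time-average AoI can therefore be reduced from order $T^{-1/2}$ to order $T^{-2/3}$, and no policy makes it $o(T^{-2/3})$. To our knowledge, neither this exponent nor the constants were known, even for $p=1$.

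Several ideas come from related problems. An inverse-square tradeoff between buffer size and loss appears in~\cite{BG} and, up to logarithmic factors, in the finite-battery policies of~\cite{SK,WYW}. Kim and Randhawa~\cite{KR} used drift control to improve an exponent from $1/2$ to $1/3$ in the pricing of large queues. The link between quadratic drift control and principal eigenvalues is classical~\cite{Kar}. Lifshits and coauthors compared causal and noncausal minimum-energy tracking of a Wiener process, within a strip~\cite{LS} and under a one-sided constraint~\cite{LN}. Our offline analysis uses the convex minorant of Brownian motion with parabolic drift, which is familiar from monotone estimation~\cite{Gro,GW}.

\section{System Model and Problem Formulation}\label{sec:model}

Energy units arrive according to a Poisson process $A(t)$ of rate one. The battery is infinite and initially holds $E_0\ge0$ units. A policy $\pi$ is a sequence of updating epochs $0=l_0\le l_1\le l_2\le\cdots\le\infty$. Let $M(t)$ be the number of $n\geq1$ with $l_n\le t$, and let $x_n:=l_n-l_{n-1}$. Each update takes no time and costs one unit, so energy causality requires
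\begin{align}
E(t):=E_0+A(t)-M(t)\ge0,\qquad t\ge0.
\end{align}
Each update is delivered with probability $p\in(0,1]$, independently of the other updates, the arrivals and the epochs. We write $q:=1-p$. The AoI is zero at time zero, grows at unit rate, and returns to zero at each delivery. Its integral over $[0,T]$ is denoted by $R(T)$.

We consider three nested classes of policies, all of which may use private randomness.
\begin{itemize}
\item Under an {\it online} policy, $M(t)$ depends only on the arrivals in $[0,t]$.
\item Under a {\it short-forecast} policy, $M(t)$ depends only on the arrivals in $[0,t+H(t)]$, for a deterministic nondecreasing function $0\le H(t)=o(t^{2/3})$.
\item An {\it offline} policy may use the entire arrival path.
\end{itemize}

Define $\kappa:=\frac{2-p}{2p}$, the excess age $D(T):=\Eb[R(T)]-\kappa T$, and the scale
\begin{align}
L(t):=(3t)^{1/3},\qquad\mbox{so that } L'=L^{-2}.
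\end{align}
Our objective is to minimize, over each class,
\begin{align}\label{eqn:obj}
c(\pi):=\limsup_{T\to\infty}\frac{D(T)}{\kappa L(T)}.
\end{align}
This criterion asks for a guarantee at all large $T$. It does not concern the excess at one horizon known in advance, just before which a sensor could empty its battery.

Two constants will appear. The first is $\alpha=2.3381\ldots$, where $-\alpha$ is the largest zero of the Airy function $\Ai$. For $y>0$, put
\begin{align}
\varphi(y):=\Ai(y-\alpha),\quad U(y):=\frac{\varphi'(y)}{\varphi(y)},\quad h(y):=yU(y).
\end{align}
We use the following standard facts~\cite[Ch.~9]{DLMF}. The function $\varphi$ is entire of order $3/2$, and its zeros are real and simple. It is positive on $(0,\infty)$, decays faster than exponentially, and satisfies $\varphi''=(y-\alpha)\varphi$. Moreover,
\begin{align}\label{eqn:riccati}
U'+U^2=y-\alpha,\qquad U(y)\sim-\sqrt y\ \mbox{ as }y\to\infty.
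\end{align}

The second constant is
\begin{align}
\beta:=3\cdot4^{1/3}\,\Eb[Z^2],\qquad Z:=\arg\min_{s\in\mathbb R}\{B(s)+s^2\},
\end{align}
where $B$ is a two-sided standard Brownian motion. The minimizer is almost surely unique. Its law, Chernoff's distribution, has a density and finite moments of all orders~\cite{Gro}. The value $\Eb[Z^2]=0.26355\ldots$ computed in~\cite{GW} gives $\beta\approx1.255$.

Throughout, $C$ denotes a finite positive constant that may change from line to line.

\section{A Lower Bound}\label{sec:lower}

Let $m(t)$ be the expected AoI at time $t$ given the epochs, a natural state variable when there is no feedback (see also~\cite{WJ}). It grows at unit rate and is multiplied by $q$ at each update. Let $w_n$ be its drop at the $n$th update. Then $m$ equals $w_n/p$ just before that update, and
\begin{align}\label{eqn:w}
w_n=qw_{n-1}+px_n,\qquad w_0=0.
\end{align}
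Define $Q(T):=\sum_{n=1}^{M(T)}(w_n-1)^2$.

\begin{Lemma}\label{lemma:identity}
Under any offline policy,
\begin{align}
D(T)={}&\kappa\,\Eb[Q(T)+E(T)-E_0]\nonumber\\
&+\tfrac12\Eb[(m(T)-2\kappa)^2]-2\kappa^2.\label{eqn:identity}
\end{align}
\end{Lemma}
\begin{Proof}
Adding up the growth and the drops of $m$ gives
\begin{align}\label{eqn:balance}
\sum_{n=1}^{M(T)}w_n=T-m(T).
\end{align}
The function $m^2/2$ grows at rate $m$, and it drops by $(1-q^2)w_n^2/(2p^2)=\kappa w_n^2$ at the $n$th update. Hence
\begin{align*}
\int_0^Tm\,dt&=\kappa\sum_{n=1}^{M(T)}w_n^2+\frac{m(T)^2}{2}\\
&=\kappa\big(Q(T)+2T-2m(T)-M(T)\big)+\frac{m(T)^2}{2}.
\end{align*}
Take expectations and use $\Eb[T-M(T)]=\Eb[E(T)]-E_0$.
\end{Proof}

In particular, $D(T)\ge-\kappa E_0-2\kappa^2$, so the bound $\kappa$ of~\cite{FY} holds for every offline policy. To go further, we must show that $Q$ and $E$ cannot both be small. Over a window of length proportional to $L^2$, their tradeoff is described by the following problem.

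\begin{Definition}[Brownian Control]
A control on $[0,K]$ consists of a standard Brownian motion $B$ and processes $y,v$ on the same probability space, with $v\in L^2[0,K]$ almost surely and
\begin{align*}
y(s)=y(0)+B(s)+\int_0^sv\ \ge0,\qquad 0\le s\le K.
\end{align*}
Its cost is $J(y):=\int_0^K(v^2+y)\,ds$. It is {\it causal} if $B$ is a Brownian motion in a filtration for which $y$ and $v$ are progressively measurable.
\end{Definition}

Let $J_{\rm off}(K)$ be the infimum of $\Eb[J(y)]$ over all controls, and $J_{\rm on}(K)$ the infimum over causal controls.

\begin{Lemma}\label{lemma:causal}
$\liminf_{K\to\infty}J_{\rm on}(K)/K\ge\alpha$.
\end{Lemma}
\begin{Proof}
Fix $\epsilon>0$. For $\rho\ge\alpha$, let $\chi$ be smooth and nonincreasing, equal to $1$ on $[0,\rho]$ and to $0$ on $[2\rho,\infty)$, with $|\chi'|\le2/\rho$. Put $u(y):=\chi(y)U(y+\epsilon)$. By (\ref{eqn:riccati}), if $\rho$ is large enough, then for all $y\ge0$,
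\begin{align*}
u'+u^2\le|\chi'U(y+\epsilon)|+\chi\cdot(y+\epsilon-\alpha)\le y-\alpha+2\epsilon.
\end{align*}
The function $\psi(y):=-2\int_0^yu$ and its first two derivatives are bounded. For a causal control of finite expected cost, It\^o's formula gives
\begin{align*}
&\Eb[J(y)+\psi(y(K))-\psi(y(0))]\\
&\quad=\Eb\int_0^K\big((v-u)^2+y-u^2-u'\big)ds\ge(\alpha-2\epsilon)K.
\end{align*}
Divide by $K$, let $K\to\infty$, and then let $\epsilon\to0$.
\end{Proof}

For noncausal controls, let $B$ be two-sided, and let $\Gamma$ be the greatest convex minorant of $B(s)+s^2/4$ on $\mathbb R$, with right derivative $\Gamma'$. Define
\begin{align}\label{eqn:YV}
Y(s):=B(s)+\frac{s^2}{4}-\Gamma(s),\qquad V(s):=\frac s2-\Gamma'(s).
\end{align}
Then $Y(s)=Y(0)+B(s)+\int_0^sV\ge0$, and the nonnegative measure $d\Gamma'$ is supported on $\{Y=0\}$.

\begin{Lemma}\label{lemma:noncausal}
The process $(Y,V)$ is stationary, $\sup_{[0,1]}(Y+|V|)$ has finite moments of all orders, and $\Eb[V(0)^2+Y(0)]=\beta$. Moreover, $\liminf_{K\to\infty}J_{\rm off}(K)/K\ge\beta$.
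\end{Lemma}
\begin{Proof}
A time shift turns $B(s)+s^2/4$ into a copy of itself plus an affine function. Taking the convex minorant commutes with adding affine functions, so $(Y,V)$ is stationary.

The minimizer of $B(s)+s^2/4-as$ is positive if $\Gamma'(0)<a$, and nonpositive if $\Gamma'(0)>a$. By completing the square and Brownian scaling, it has the law of $2a+4^{2/3}Z$. Hence $V(0)$ has the law of $2^{1/3}Z$, and
\begin{align}\label{eqn:V2}
\Eb[V(0)^2]=\beta/3.
\end{align}
Also, $0\le Y(0)\le-\min_s\{B(s)+s^2/4\}$, which has all moments. Since $\Gamma'$ is monotone, $\sup_{[0,1]}|V|\le|V(0)|+|V(1)|+1$. The moment claim follows.

Now take any control on $[0,K]$ with $K\geq1$. Extend its Brownian motion to $\mathbb R$, and put $\delta:=y-Y$, so that $\delta'=v-V$. Integrating by parts with $dV=ds/2-d\Gamma'$, we get
\begin{align*}
J(y)-J(Y)&=\int_0^K(\delta'^2+2V\delta'+\delta)\,ds\\
&=\|\delta'\|_2^2+2[V\delta]_0^K+2\int_{(0,K]}\delta\,d\Gamma'.
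\end{align*}
The last integral is nonnegative, because $\delta=y$ on the support of $d\Gamma'$. Averaging over an interval of length $r:=\sqrt K$ at either end shows that $|\delta(0)|$ and $|\delta(K)|$ are at most
\begin{align*}
\frac{J(y)+J(Y)}{r}+\sqrt r\,\|\delta'\|_2.
\end{align*}
Put $S:=|V(0)|+|V(K)|$, and note that $2S\sqrt r\|\delta'\|_2\le\|\delta'\|_2^2+rS^2$. When $J(y)\le J(Y)$, we obtain
\begin{align*}
J(y)\ge J(Y)-4SJ(Y)/r-rS^2,
\end{align*}
and otherwise this inequality is trivial. By stationarity and the Cauchy--Schwarz inequality, $\Eb[SJ(Y)]\le CK$. Therefore
\begin{align}\label{eqn:Joff}
J_{\rm off}(K)\ge K\,\Eb[V(0)^2+Y(0)]-C\sqrt K.
\end{align}

Finally, for every $a>0$, the process $aY(s/a^2)$ is a control with drift $V(s/a^2)/a$. Applying (\ref{eqn:Joff}) to it and letting $K\to\infty$ shows that $a^{-2}\Eb[V(0)^2]+a\Eb[Y(0)]$ is minimized at $a=1$. Thus $\Eb[Y(0)]=2\Eb[V(0)^2]$. The remaining claims follow from (\ref{eqn:V2}) and (\ref{eqn:Joff}).
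\end{Proof}

Next, we transfer these bounds to the sensor. Fix $K>0$. Let $t_1:=1$, $L_n:=L(t_n)$ and $t_{n+1}:=t_n+KL_n^2$, and note that $L_{n+1}/L_n\to1$. Write $Q_n:=Q(t_{n+1})-Q(t_n)$.

\begin{Lemma}\label{lemma:window}
Under any offline policy with $c(\pi)<\infty$,
\begin{align}\label{eqn:window}
\liminf_{n\to\infty}\Eb\left[Q_n+\frac1{L_n^3}\int_{t_n}^{t_{n+1}}E(t)\,dt\right]\ge J_{\rm off}(K).
\end{align}
For a short-forecast policy, $J_{\rm off}$ can be replaced by $J_{\rm on}$.
\end{Lemma}
\begin{Proof}
We may assume that the limit inferior is finite, and pass to a subsequence that attains it. Then $\{Q_n\}$ is tight. For $s\in[0,K]$ and $t=t_n+sL_n^2$, define
\begin{align*}
y_n(s)&:=\frac{E(t)}{L_n},\qquad e_n(s):=\frac1{L_n}\sum_{t_n<l_j\le t}(w_j-1),\\
B_n(s)&:=\frac{A(t)-A(t_n)-sL_n^2}{L_n},\\
N_n(s)&:=\frac{M(t)-M(t_n)}{L_n^2}.
\end{align*}
The quantity inside the expectation in (\ref{eqn:window}) is $Q_n+\int_0^Ky_n$.

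Since $c(\pi)<\infty$, Lemma~\ref{lemma:identity} gives $\Eb[m(t)^2]=O(L(t))$. As $m$ increases between updates,
\begin{align*}
\sup_{[t_n,t_{n+1}]}m\le\frac{1+\sqrt{Q_n}}{p}+m(t_{n+1}),
\end{align*}
which is $o(L_n)$ in probability. Hence (\ref{eqn:balance}) yields
\begin{align}
N_n(s)&=s-\big(e_n(s)+\xi_n(s)\big)/L_n,\label{eqn:count}\\
y_n(s)&=y_n(0)+B_n(s)+e_n(s)+\xi_n(s),\label{eqn:state}
\end{align}
where $\xi_n(s):=(m(t)-m(t_n))/L_n\to0$ uniformly in probability. By the Cauchy--Schwarz inequality, for $s<s'$,
\begin{align}\label{eqn:CS}
|e_n(s')-e_n(s)|^2\le\big(N_n(s')-N_n(s)\big)\,Q_n(s,s'],
\end{align}
where $Q_n(s,s']$ is the part of $Q_n$ contributed by the corresponding updates. In particular, $\sup|e_n|^2\le N_n(K)Q_n$. Together with (\ref{eqn:count}), this shows first that $N_n(K)$ is tight, and then that $N_n(s)\to s$ uniformly in probability.

It now follows from (\ref{eqn:CS}) that $\{e_n\}$ is tight with continuous limits. Also, $B_n$ converges in law to Brownian motion. Since $\int_0^Ky_n$ is tight, (\ref{eqn:state}) shows that $y_n(0)$ is tight. Passing to a further subsequence and using Skorokhod's representation, we may assume that $(B_n,e_n,y_n,Q_n)\to(B,e,y,Q_\infty)$ almost surely, with uniform convergence of the paths. Then $y=y(0)+B+e\ge0$.

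For every partition $\{s_i\}$ of $[0,K]$, (\ref{eqn:CS}) gives
\begin{align*}
\sum_i\frac{|e(s_{i+1})-e(s_i)|^2}{s_{i+1}-s_i}\le Q_\infty.
\end{align*}
Thus $e$ is absolutely continuous, and $v:=e'$ satisfies $\int_0^Kv^2\le Q_\infty$. The limit is therefore a control, and Fatou's lemma proves (\ref{eqn:window}).

For a short-forecast policy, $H(t_{n+1})=o(L_n^2)$. So for $s<s'$ and large $n$, the increments of $B_n$ after $s'$ are independent of $(B_n,e_n,y_n)$ restricted to $[0,s]$. This independence passes to the limit. Letting $s'\downarrow s$ shows that $B$ is a Brownian motion in the filtration of $(B,e,y)$. With $v$ taken as the left derivative of $e$, the control is causal.
\end{Proof}

\begin{Theorem}\label{thm:lower}
Every offline policy has $c(\pi)\ge\beta$. Every short-forecast policy, and hence every online policy, has $c(\pi)\ge\alpha$.
\end{Theorem}
\begin{Proof}
Assume $c(\pi)<c<\infty$. Let $0<\gamma<\beta$, or $0<\gamma<\alpha$ in the short-forecast case. By Lemmas~\ref{lemma:causal}--\ref{lemma:window}, we can fix $K$ so that the expectation in (\ref{eqn:window}) is at least $\gamma K$ for all large $n$.

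Write $\bar Q(t):=\Eb[Q(t)]$ and $\bar E(t):=\Eb[E(t)]$. Divide the $n$th inequality by $L_n$ and sum over $n$. Since $K/L_n=(t_{n+1}-t_n)/L_n^3$ and $L_{n+1}/L_n\to1$, we obtain, along $T=t_n$,
\begin{align}\label{eqn:weighted}
\int_1^T\frac{d\bar Q}{L}+\int_1^T\frac{\bar E}{L^4}\,dt\ge(\gamma-o(1))\int_1^T\frac{dt}{L^3}.
\end{align}
On the other hand, Lemma~\ref{lemma:identity} gives $\bar Q+\bar E\le cL+C$. Integrating by parts with $(1/L)'=-L^{-4}$, the left side of (\ref{eqn:weighted}) is at most
\begin{align*}
\frac{\bar Q(T)}{L(T)}+\int_1^T\frac{\bar Q+\bar E}{L^4}\,dt\le c\int_1^T\frac{dt}{L^3}+O(1).
\end{align*}
The integral $\int_1^TL^{-3}dt=\frac13\log T$ diverges, so $c\ge\gamma$.
\end{Proof}

\section{Optimal Online Status Updating}\label{sec:online}

The proof of Lemma~\ref{lemma:causal} indicates that the battery should be kept on the scale $L(t)$, with a restoring drift given by $U$. We implement this with a counter that the sensor computes from the arrivals.

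\begin{Definition}[Airy Updating]
The sensor is silent on $[0,1]$ and sets $X(1)=0$. Afterwards, $X$ increases by one at each energy arrival. While $X>0$, it drains continuously at rate $r(t,X(t))$, where
\begin{align}\label{eqn:rate}
r(t,x):=1-\frac1{L(t)}\,U\!\left(\frac{x+2}{L(t)}\right).
\end{align}
An update is sent whenever the total drained amount reaches a positive integer.
\end{Definition}

We show below that $r\ge1/2$. The drained amount never exceeds the harvested energy, so the policy is feasible. It is online and deterministic, and it does not depend on $p$. The next lemma removes the erasures from the analysis.

\begin{Lemma}\label{lemma:upper}
Let $x^*(T)$ be the length of the longest subinterval of $[0,T]$ without an update. Under any offline policy,
\begin{align*}
D(T)\le{}&\kappa\,\Eb\Bigg[\sum_{n=1}^{M(T)}(x_n-1)^2+T-M(T)\Bigg]\\
&+\frac{\Eb[x^*(T)^2]}{2p^2}+\frac{\kappa q}{p}.
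\end{align*}
\end{Lemma}
\begin{Proof}
By (\ref{eqn:w}) and convexity, $(w_n-1)^2\le q(w_{n-1}-1)^2+p(x_n-1)^2$. Summing gives $Q(T)\le q/p+\sum_{n=1}^{M(T)}(x_n-1)^2$. Also, $0\le m(T)\le x^*(T)\sum_{j\ge0}q^j=x^*(T)/p$. Substitute these bounds into (\ref{eqn:identity}).
\end{Proof}

\begin{Lemma}\label{lemma:monotone}
The function $h$ is decreasing, with $h(0^+)=1$. Under Airy updating, $r(t,x)\ge1-\frac1{x+2}\ge\frac12$, and $\Eb[X(t)]$ is nondecreasing in $t$.
\end{Lemma}
\begin{Proof}
Let $0,-d_1,-d_2,\ldots$ be the zeros of $\varphi$, with $d_k>0$. By Hadamard's factorization,
\begin{align*}
\varphi(y)=\varphi'(0)\,y\,e^{by}\prod_k(1+y/d_k)e^{-y/d_k}.
\end{align*}
Since $\varphi''(0)=0$, we have $b=0$. Therefore
\begin{align*}
h(y)=1-\sum_k\frac{y^2}{d_k(y+d_k)},
\end{align*}
which proves the first claim.

Now $r(t,x)=1-h\big(\frac{x+2}{L(t)}\big)/(x+2)$. This gives the lower bound on $r$, and shows that $r$ is nonincreasing in $t$. For $a>0$, compare $X(t+a)$, $t\ge1$, with a copy of $X(t)$ driven by the arrivals shifted by $a$. The former starts no lower, has the same jumps, and drains no faster at equal levels. By the comparison principle for scalar differential equations, it stays no lower. Hence $\Eb[X(t+a)]\ge\Eb[X(t)]$.
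\end{Proof}

Write $z(t):=X(t)+2$ and $\eta(t):=z(t)/L(t)$. Let $\nu$ be the probability measure on $(0,\infty)$ with density proportional to $\varphi^2$. Multiplying $\varphi''=(y-\alpha)\varphi$ by $\varphi$ and integrating by parts gives
\begin{align}\label{eqn:energy}
\int U^2\,d\nu+\int y\,d\nu=\alpha.
\end{align}
By Lemma~\ref{lemma:monotone} and (\ref{eqn:riccati}), we also have
\begin{align}\label{eqn:Ubound}
U(y)^2\le C(y^{-2}+y).
\end{align}

\begin{Lemma}\label{lemma:occupation}
Under Airy updating,
\begin{align}\label{eqn:lowtail}
\int_1^T\Eb[z(t)^{-5/2}]\,dt=O\big(L(T)^{1/2}\big).
\end{align}
For each fixed $\epsilon>0$, the averages of $\Eb[\eta(t)]$ and $\Eb[U(\eta(t))^2]$ over $t\in[T,(1+\epsilon)T]$ converge, as $T\to\infty$, to $\int y\,d\nu$ and $\int U^2d\nu$, respectively.
\end{Lemma}
\begin{Proof}
Write $y=z/L$. The generator of $z(t)$ is
\begin{align*}
\mathcal Gf(z)=f(z+1)-f(z)-f'(z)+\frac{h(y)}{z}f'(z)
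\end{align*}
for $z>2$, and $\mathcal Gf(2)=f(3)-f(2)$. Dynkin's formula applies to all the functions below, because $2\le z(t)\le2+A(t)$.

First take $f(z)=z^{-1/2}$. Since $f''$ is decreasing, $\mathcal Gf\le(\frac38-\frac12h(y))z^{-5/2}$ for $z>2$. The function $(\frac7{16}-\frac12h(y))y^{-5/2}$ is negative near zero and tends to zero at infinity, so it is bounded above. Thus
\begin{align*}
\mathcal Gf\le-\tfrac1{16}z^{-5/2}+CL^{-5/2},
\end{align*}
and direct evaluation shows that this also holds at $z=2$. Since $f\ge0$ and $\int_1^TL^{-5/2}dt\le2L(T)^{1/2}$, Dynkin's formula gives (\ref{eqn:lowtail}).

Next take $f(z)=z^2$. Then $\mathcal Gf=1+2h(y)$ for $z>2$, and $\mathcal Gf(2)=5$. By (\ref{eqn:riccati}), $\mathcal Gf\le C-y^{3/2}$ in both cases. Hence $\int_1^T\Eb[\eta(t)^{3/2}]\,dt=O(T)$.

Let $\nu_T$ be the average of the laws of $\eta(t)$ over $[T,(1+\epsilon)T]$. Since $L(T)^3=3T$, the two estimates imply
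\begin{align}\label{eqn:UI}
\sup_{T\ge1}\int(y^{-5/2}+y^{3/2})\,d\nu_T<\infty.
\end{align}
In particular, $\{\nu_T\}$ is tight in $(0,\infty)$.

To identify the limit, let $\psi$ be smooth with compact support in $(0,\infty)$, and take $f(t,z)=L^2\psi(z/L)$. By Taylor's theorem, uniformly in $z$ for large $t$,
\begin{align*}
(\partial_t+\mathcal G)f=\tfrac12\psi''(y)+U(y)\psi'(y)+O(1/L).
\end{align*}
The boundary terms in Dynkin's formula are $O(L(T)^2)=o(T)$. So every limit point $\mu$ of $\nu_T$ satisfies $\int(\frac12\psi''+U\psi')\,d\mu=0$. In other words, $\frac12\mu'-U\mu$ is constant in the sense of distributions. Hence $\mu$ has a smooth density $g$ with $(g/\varphi^2)'=b/\varphi^2$ for a constant $b$. The integral of $\varphi^{-2}$ diverges both at zero and at infinity, so $g\ge0$ forces $b=0$. Thus $\mu=\nu$.

Finally, (\ref{eqn:Ubound}) and (\ref{eqn:UI}) show that $y$ and $U(y)^2$ are uniformly integrable under $\{\nu_T\}$, so their integrals converge.
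\end{Proof}

\begin{Theorem}\label{thm:online}
For every $p\in(0,1]$, Airy updating has $c(\pi)=\alpha$. It therefore minimizes (\ref{eqn:obj}) among online and short-forecast policies.
\end{Theorem}
\begin{Proof}
We bound the terms in Lemma~\ref{lemma:upper}. First, $M(T)\ge A(T)-A(1)-X(T)-1$, so $\Eb[T-M(T)]\le\Eb[X(T)]+2$. By Lemma~\ref{lemma:monotone}, $\Eb[X(T)]$ is at most the average of $\Eb[X(t)]$ over $[T,(1+\epsilon)T]$. Applying Lemma~\ref{lemma:occupation} and letting $\epsilon\to0$ gives
\begin{align}\label{eqn:hold}
\Eb[T-M(T)]\le\left(\int y\,d\nu+o(1)\right)L(T).
\end{align}

Second, $X$ reaches zero only when the drained amount is an integer, that is, at an update. So, apart from the initial interval $[0,1]$, each gap $x_n$ consists of at most one idle period, of length $i_n\geq0$, followed by a draining period of length $a_n\le2$. It follows that $x^*(T)$ exceeds the longest arrival-free interval in $[0,T]$ by at most $3$. Hence $\Eb[x^*(T)^2]=O(\log^2T)$.

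Third, the first gap has a finite second moment, and for $n\ge2$,
\begin{align*}
(x_n-1)^2\le(a_n-1)^2+2i_n+i_n^2.
\end{align*}
Each idle period starts at a stopping time and lasts an exponential time of mean one. The expected number of idle periods started by time $T$ is at most $1+\int_1^T\Pb[X(t)=0]\,dt$. By (\ref{eqn:lowtail}), the idle terms thus contribute $O(L(T)^{1/2})$ in expectation.

Over a draining period, $\int r\,dt=1$. The Cauchy--Schwarz inequality then gives
\begin{align}\label{eqn:gap}
(a_n-1)^2=\left(\int(1-r)\,dt\right)^2\le\int\frac{(1-r)^2}{r}\,dt.
\end{align}
By Lemma~\ref{lemma:monotone}, $1/r\le1+2/z$. Combining this with (\ref{eqn:Ubound}),
\begin{align*}
\frac{(1-r)^2}{r}\le\frac{U(\eta)^2}{L^2}+C(z^{-3}+L^{-3}).
\end{align*}
By (\ref{eqn:lowtail}), the last term has expected integral $O(L(T)^{1/2})$ over $[1,T]$. For the first term, split $[1,T]$ at the points $T(1+\epsilon)^{-j}$ and apply Lemma~\ref{lemma:occupation} to the pieces. On each piece, $L^{-2}$ varies by a factor of at most $(1+\epsilon)^{2/3}$. Using $\int_0^TL^{-2}dt=L(T)$ and letting $\epsilon\to0$, we get
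\begin{align}\label{eqn:irregular}
\Eb\sum_{n=1}^{M(T)}(x_n-1)^2\le\left(\int U^2d\nu+o(1)\right)L(T).
\end{align}

Lemma~\ref{lemma:upper} with (\ref{eqn:energy}), (\ref{eqn:hold}) and (\ref{eqn:irregular}) gives $c(\pi)\le\alpha$. Theorem~\ref{thm:lower} gives the reverse inequality.
\end{Proof}

\section{Optimal Offline Status Updating}\label{sec:offline}

To attain $\beta$, we let the battery follow a rescaled copy of the process $Y$ in (\ref{eqn:YV}). We use the Koml\'os--Major--Tusn\'ady approximation~\cite{KMT},~\cite[Ch.~7]{EK}. It states that $A$ and a standard Brownian motion $W$ can be coupled so that, for all $T\ge2$ and $x>0$,
\begin{align}\label{eqn:KMT}
\Pb\Big[\sup_{t\le T}|A(t)-t-W(t)|>C\log T+x\Big]\le Ce^{-x/C}.
\end{align}
If $B$ is a two-sided Brownian motion, then $W(t):=\int_0^{L(t)}s\,dB(s)$ is a standard Brownian motion, because $L(t)^3/3=t$. We can therefore fix a joint law of $(A,B)$ under which this $W$ satisfies (\ref{eqn:KMT}).

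\begin{Definition}[Minorant Updating]
The sensor draws $B$ from its conditional law given $A$, computes $Y$ from (\ref{eqn:YV}), and sets
\begin{align}
F(t)&:=t+W(t)-L(t)Y(L(t))-t^{1/4},\label{eqn:F}\\
M(t)&:=\Big\lfloor\sup_{0\le s\le t}\min\{F(s),A(s)\}\Big\rfloor.
\end{align}
\end{Definition}

Since $0\le M\le A$, this is a feasible randomized offline policy.

\begin{Theorem}\label{thm:offline}
For every $p\in(0,1]$, minorant updating has $c(\pi)=\beta$. It therefore minimizes (\ref{eqn:obj}) among offline policies.
\end{Theorem}
\begin{Proof}
The function $Y-B$ is absolutely continuous with derivative $V$. Integration by parts gives $LY(L)-W=\int_0^L(sV(s)+Y(s))\,ds$. Hence $F$ is absolutely continuous, with right derivative
\begin{align}\label{eqn:Fprime}
F'(t)=1-\frac{V(L)}{L}-\frac{Y(L)}{L^2}-\frac14t^{-3/4}.
\end{align}
Let $\sigma$ be the smallest integer, at least $64$, such that for all $t\ge\sigma$,
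\begin{align*}
|A(t)-t-W(t)|&\le t^{1/4},& A(t)&\le2t,\\
|F'(t)-1|&\le t^{-1/6},& F(t)&\ge t/2.
\end{align*}
By (\ref{eqn:KMT}), Gaussian and Poisson tail bounds, and Lemma~\ref{lemma:noncausal}, the probability that one of these conditions fails in $[n,n+1]$ decays faster than any power of $n$. So $\sigma$ has finite moments of all orders.

For $t\ge\sigma$, we have $F(t)\le A(t)$ and $F'(t)\ge1/2$. For $t\ge4\sigma$, we also have $F(t)\ge2\sigma\ge A(\sigma)$, and therefore $M(t)=\lfloor F(t)\rfloor$. It follows that $x^*(T)\le4\sigma+2$.

The gaps up to the first update after $4\sigma$ have total length at most $4\sigma+2$, and there are at most $8\sigma+4$ of them. They contribute $O(\sigma^2)$ to $\sum(x_n-1)^2$. Over each later gap, $F$ increases by exactly one, so the argument in (\ref{eqn:gap}) applies with $r=F'$. By (\ref{eqn:Fprime}) and stationarity,
\begin{align*}
\Eb\sum_{n=1}^{M(T)}(x_n-1)^2&\le O(1)+\int_{64}^T\frac{\Eb[(1-F'(t))^2]}{1-t^{-1/6}}\,dt\\
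&=\big(\Eb[V(0)^2]+o(1)\big)L(T).
\end{align*}
Moreover, by (\ref{eqn:F}) and the Cauchy--Schwarz inequality,
\begin{align*}
\Eb[T-M(T)]&\le\Eb[T-F(T)]+1+\Eb\big[|F(T)|\mathbf 1_{\{4\sigma>T\}}\big]\\
&=\big(\Eb[Y(0)]+o(1)\big)L(T).
\end{align*}
Lemmas~\ref{lemma:noncausal} and~\ref{lemma:upper} give $c(\pi)\le\beta$, and Theorem~\ref{thm:lower} gives equality.
\end{Proof}

\section{Comparison with BU Updating}\label{sec:BU}

Under BU updating, the sensor transmits at each positive integer time at which its battery is nonempty. Let $G$ be the expected time of the first delivery under this policy when the battery starts empty.

\begin{Theorem}\label{thm:BU}
Under BU updating, $D(T)\sim G\sqrt{2T/\pi}$ as $T\to\infty$, where $\frac1p\le G\le\frac1{p(1-e^{-1})}$.
\end{Theorem}
\begin{Proof}
Let $g_i$ be the value of $\Eb[q^{M(i)}]$ when the battery starts empty, with the convention $0^0=1$. Then $G=\sum_{i\ge0}g_i$. An update is sent at time $k$ whenever energy arrives in $(k-1,k]$, so
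\begin{align}\label{eqn:g}
q^i\le g_i\le\big(1-p(1-e^{-1})\big)^i.
\end{align}
This gives the bounds on $G$.

Let $\mathcal O$ be the set of epochs skipped for lack of energy. For an integer $N$,
\begin{align*}
\Eb[R(N)]=\frac N2+\sum_I\Eb\big[q^{|I\setminus\mathcal O|}\big],
\end{align*}
where $I$ ranges over the nonempty integer intervals in $\{1,\ldots,N-1\}$. Replacing each summand by $q^{|I|}$ gives $\kappa N+O(1)$. The difference telescopes:
\begin{align*}
q^{|I\setminus\mathcal O|}-q^{|I|}=p\sum_{k\in I\cap\mathcal O}q^{|\{i\in I:\,i<k\}|}\,q^{|\{i\in I\setminus\mathcal O:\,i>k\}|}.
\end{align*}
The battery is empty after a skipped epoch. Summing over both endpoints of $I$ and using the Markov property,
\begin{align*}
D(N)&=\sum_{k=1}^{N-1}\Pb[k\in\mathcal O]\,(1-q^k)\sum_{i=0}^{N-1-k}g_i+O(1)\\
&=G\,\Eb\big|\mathcal O\cap[1,N-1]\big|+O(1),
\end{align*}
where the second equality uses the geometric decay in (\ref{eqn:g}).

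The number of epochs skipped by time $n$ is $\big(\max_{k\le n}(k-A(k))-E_0\big)^+$. Its mean is asymptotic to $\sqrt{2n/\pi}$, by Donsker's theorem and Doob's $L^2$ inequality. Since $R$ is nondecreasing, the conclusion extends to noninteger $T$.
\end{Proof}

\section{Conclusions}

We determined the best rate at which a single policy can approach the optimal average AoI $\kappa=\frac{2-p}{2p}$, for Poisson energy arrivals, an infinite battery, independent erasures and no feedback. BU updating has a cumulative excess of order $\sqrt T$. In the sense of (\ref{eqn:obj}), the smallest possible excess is $\kappa\alpha(3T)^{1/3}$ online and $\kappa\beta(3T)^{1/3}$ offline. Thus forecasts of length $o(t^{2/3})$ do not change the leading term, while complete knowledge of the arrivals reduces it by the factor $\alpha/\beta\approx1.86$, for every $p$. The optimal constant for forecasts of length proportional to $t^{2/3}$ remains open.

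\end{document}
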